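# No deterministic two-sided strategyproof mechanism guarantees $cn$-stability for $c<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching of $n$ agents is *$k$-stable* if no other matching is preferred by $k$ or more of them. In the marriage model, deferred acceptance is strategyproof for one side and always returns a majority stable matching. We show that strategyproofness for both sides is incompatible with every constant supermajority guarantee, even when all preference lists are complete. For every deterministic strategyproof mechanism with $n/2$ agents on each side, there is an instance in which $n-O(n^{7/8}\sqrt{\log n})$ agents can improve simultaneously. The same holds in expectation for lotteries over such mechanisms. We also settle the intermediate cases asymptotically. If a deterministic mechanism must be strategyproof for a given set of agents, with $s$ members on the side where it is smaller, then the optimal worst-case number of improving agents is $n/2+s-o(n)$. Finally, for each fixed $c<1$, every deterministic $cn$-stable mechanism has a profile at which $\Omega(n)$ agents can manipulate.

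## 1 Introduction

A clearinghouse has to learn the preferences of the agents from the agents themselves, and it has to produce a matching that they will not want to replace. Roth (1982) proved that these aims conflict: no mechanism for the marriage model is both stable and strategyproof. His proof needs only one blocking pair in a small market, so it does not say how much must be given up. We measure the loss by the number of agents who could improve at once, and show that in the worst case almost all of them can.

**Optimality condition.** Aziz, Csáji and Cseh (2023) call a matching *$k$-stable* if no alternative matching makes $k$ agents better off. The case $k=\frac{n+1}{2}$ is the majority stability of Thakur (2021), and the case $k=n$ is weak Pareto optimality. For $k=0.99n$ the condition is very mild. It only asks that no alternative be preferred by 99 percent of the market.

**Incentive condition.** A mechanism is *strategyproof* for an agent if that agent never gains by reporting a false list. Both ends of the scale are familiar.

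- Deferred acceptance is majority stable and strategyproof for one side.
- Serial dictatorship is $n$-stable and strategyproof for everybody.

Aziz et al. close their paper by noting a conflict between $k$-stability and strategyproofness, and they suggest looking for mechanisms that are strategyproof for a subset of the agents. We determine, for every subset, the best $k$ that a deterministic mechanism can guarantee, up to a sublinear term. For the set of all agents, no fixed $c<1$ is attainable as a value of $k/n$. For a general set, one cannot do substantially better than to ignore the reports of its members on one side.

Our lower bounds use only strict and complete lists. The mechanism may match any pair, may leave agents single, and may be inefficient. It may also be *bossy*, which means that an agent can change the partners of others without changing its own.

**Structure of the paper and techniques.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the main theorem. Its instances hide a few pairs who like each other among many pairs in which only one agent likes the other. A matching that contains few of the hidden pairs can be improved for almost everybody. We show that strategyproofness prevents a mechanism from matching many of them, by combining a rigidity lemma for four agents with a count of four-cycles across preference profiles. Section 5 treats strategyproofness for some of the agents, and Section 6 lists open questions.

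## 2 Related work

### 2.1 $k$-stable matchings

Aziz et al. (2023) study the existence of $k$-stable matchings and its complexity when the preferences are known. Two of their ideas reappear here. A stable matching leaves at most half of the agents able to improve simultaneously. Agents with identical preferences over objects can almost all improve if each moves up by one position.

### 2.2 Stability and strategyproofness

Deferred acceptance returns a stable matching (Gale and Shapley, 1962) and is strategyproof for the proposing side (Dubins and Freedman, 1981; Roth, 1982). Alcalde and Barberà (1994) showed that, when partners can be declared unacceptable, Roth's impossibility persists with Pareto optimality and individual rationality in place of stability. Sönmez (1999) extended this to general allocation problems. These theorems concern exact requirements.

### 2.3 Relaxing stability

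Ravindranath et al. (2021) explore the trade-off between stability and incentives with neural networks. Sugano (2025) uses linear programming and computer search. He finds that with three agents per side and complete lists, a deterministic strategyproof mechanism must allow two blocking pairs.

The closest work is by Kuwahara and Sugano (2026). They prove that with $m$ agents per side and complete lists, the least worst-case number of blocking pairs of a weakly *group* strategyproof mechanism is $\lfloor (m-1)^2/2\rfloor$. If partners can be declared unacceptable and individual rationality is required, the minimum rises to $(m-1)^2$.

Their lower bounds use deviations by coalitions, whereas ours use only deviations by single agents. Their bound for complete lists certifies only about $m/2$ disjoint blocking pairs, so it does not exclude $cn$-stability for $c$ close to 1. They ask whether the number of blocking pairs is still quadratic under individual strategyproofness. We do not settle this, but Corollary 8 gives a lower bound of $\Omega(m^{5/4})$.

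### 2.4 Relaxing strategyproofness

In large random markets with short lists, few agents can manipulate deferred acceptance (Immorlica and Mahdian, 2005; Kojima and Pathak, 2009). Theorem 10 shows that no deterministic mechanism has such a property at all profiles if it is $cn$-stable for a fixed $c<1$.

Among our tools, menus are the option sets of Barberà and Peleg (1990), and bossiness is a notion of Satterthwaite and Sonnenschein (1981). Our count of four-cycles adapts the argument of Kővári, Sós and Turán (1954).

## 3 Preliminaries

### 3.1 Input

The agent set is $N=U\cup W$, where $U$ is the set of men, $W$ is the set of women, and $|U|=|W|=n/2$. The *list* of an agent is a strict order of all agents on the other side. Being single is worse than having any partner. A *profile* $P$ specifies a list for every agent. A *mechanism* $\varphi$ maps each profile to a matching, which need not be perfect. Mechanisms are deterministic unless stated otherwise.

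### 3.2 Optimality and incentives

For a matching $M$ and a profile $P$, let
$$\operatorname{imp}(M,P)=\max_{M'}\bigl|\{i\in N: M'(i)\succ_i M(i)\}\bigr|.$$
Thus $M$ is $k$-stable if and only if $\operatorname{imp}(M,P)<k$. A mechanism is $k$-stable if its outcome is $k$-stable at every profile. A man and a woman *block* $M$ if each prefers the other to their outcome in $M$. If $M$ has $t$ disjoint blocking pairs, then $\operatorname{imp}(M,P)\ge 2t$.

Agent $i$ *can manipulate* $\varphi$ at $P$ if some other list gives $i$ an outcome that is better according to its list in $P$. The mechanism is *strategyproof for* $S\subseteq N$ if no member of $S$ can manipulate it at any profile. It is *strategyproof* if this holds for $S=N$.

**Example 1 (Serial dictatorship is not $(n-2)$-stable).** Let the men $u_1,\dots,u_{n/2}$ choose their partners in this order. This mechanism is strategyproof, and it is $n$-stable because $u_1$ gets his first choice. Suppose that all men have the list $w_1\succ\dots\succ w_{n/2}$ and all women have the list $u_{n/2}\succ\dots\succ u_1$. The outcome consists of the pairs $u_iw_i$. The disjoint pairs $u_{i+1}w_i$ all block it, so $n-2$ agents can improve.

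### 3.3 Our problems and contribution

For a given incentive requirement, we ask for the least value of $\max_P\operatorname{imp}(\varphi(P),P)$ over all mechanisms that meet it. Put
$$g(m)=m^{7/8}\sqrt{\ln m}\quad(m\ge1),\qquad g(0)=0.$$
Table 1 summarizes the answers.

| Requirement | Lower bound | Upper bound | Reference |
|---|---|---|---|
| strategyproof | $n-62\,g(n/2)$ | $n-1$ | Theorem 7, Example 1 |
| strategyproof for $S$ | $n/2+s-62\,g(s)-2$ | $n/2+s$ | Theorem 9 |
| fewer than $\varepsilon(c)\,n$ manipulators at each profile | $cn$, for fixed $c<1$ and large $n$ | $n-1$ | Theorem 10, Example 1 |

*Table 1: The worst-case number of agents who can improve simultaneously. Here $s=\min(|S\cap U|,|S\cap W|)$.*

A mechanism that accepts incomplete lists or ties can be restricted to our profiles, so the lower bounds apply to it as well.

## 4 Strategyproofness for all agents

We prove the lower bound for a part of a market, because Section 5 needs it in this form.

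### 4.1 Blocks and menus

A *block* of size $m\ge2$ consists of $m$ men and $m$ women, called its two *halves*. A *block list* of a member ranks the opposite half first, in any order, followed by all other possible partners in a fixed order.

In Sections 4.1–4.3 we fix a block, the lists of all agents outside it, and a mechanism $\varphi$. All lists of members are block lists. We assume that $\varphi$ is *sound* on the block: whatever block lists the members have, none of them can manipulate by reporting another block list.

Given the lists of the others, the *menu* $O_i$ of a member $i$ is the set of outcomes that $i$ can obtain with a block list. By soundness, $i$ receives the best element of $O_i$ according to the list it reports. Write $\operatorname{up}(L,j)$ for the set of agents that the list $L$ ranks above $j$.

**Observation 1.** *Fix the lists of all agents other than $i$. With the list $L$, agent $i$ gets $j$ if and only if $j\in O_i$ and $O_i\cap\operatorname{up}(L,j)=\emptyset$. In particular, if $i$ gets $j$ with $L$ and $\operatorname{up}(L',j)\subseteq\operatorname{up}(L,j)$, then $i$ gets $j$ with $L'$.*

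We call the second statement *monotonicity*.

Number the members of each half, and say that one *precedes* another if it has a smaller number. Suppose that a member *likes* some subset of the opposite half. Its *standard list* ranks the liked agents in increasing order of their numbers, followed by the rest of the opposite half in increasing order. Liking is only a device for describing lists. It does not restrict the mechanism.

### 4.2 Paths and cycles on four agents

The main difficulty is that one agent's report may change the menus of all the others. The first lemma limits this effect. It shows that a certain property of two adjacent menus is determined by the outcomes of a third agent, which are subject to that agent's incentive constraints.

Let $p,q,v,w$ be distinct members of the block such that consecutive ones lie in opposite halves. Fix the lists of all agents except $q$ and $v$. Let $H_q$ be a subset of the half containing $p$ and $v$, with $p,v\notin H_q$. Let $H_v$ be a subset of the half containing $q$ and $w$, with $q,w\notin H_v$. We say that

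- $q$ is *free* if its menu contains $p$ and $v$ and no element of $H_q$;
- $v$ is *free* if its menu contains $q$ and $w$ and no element of $H_v$.

Choose lists $Q_p,Q_v,Q_{vp}$ for $q$ and lists $V_q,V_{wq}$ for $v$ such that
$$\operatorname{up}(Q_p,p)=\operatorname{up}(Q_v,v)=H_q,\qquad \operatorname{up}(Q_{vp},v)\subseteq H_q,\qquad \operatorname{up}(Q_{vp},p)=H_q\cup\{v\},$$
$$\operatorname{up}(V_q,q)=H_v,\qquad \operatorname{up}(V_{wq},w)\subseteq H_v,\qquad \operatorname{up}(V_{wq},q)=H_v\cup\{w\}.$$

For a list $Q$ of $q$, the path $p,q,v,w$ is *$Q$-open* if $q$ is free when $v$ reports $V_q$, and $v$ is free when $q$ reports $Q$. The path *passes the test* if the following three statements hold.

- **(T1)** The reports $(Q_p,V_q)$ match $p$ with $q$.
- **(T2)** The reports $(Q_{vp},V_q)$ do not match $p$ with $q$.
- **(T3)** If $(Q_p,V_{wq})$ match $p$ with $q$, then so do $(Q_{vp},V_{wq})$.

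**Lemma 2.**

1. *If the path is $Q$-open for a list $Q$ with $\operatorname{up}(Q,v)\subseteq\operatorname{up}(Q_{vp},v)$, then it passes the test.*
2. *If the path passes the test, then it is $Q_v$-open.*

*Proof.* By Observation 1, (T1) and (T2) together say exactly that $q$ is free when $v$ reports $V_q$.

For the first statement it remains to check (T3). Under $(Q,V_{wq})$ agent $v$ is free, so it gets $w$. Hence, against $V_{wq}$, agent $q$ does not get $v$ with $Q$. By monotonicity, it does not get $v$ with $Q_{vp}$ either. Suppose that $q$ gets $p$ with $Q_p$. Then its menu contains $p$ and avoids $H_q$. The menu does not contain $v$, since otherwise $Q_{vp}$ would yield $v$. So $Q_{vp}$ yields $p$.

For the second statement, note that $(Q_v,V_q)$ match $q$ with $v$, because $q$ is free against $V_q$. So when $q$ reports $Q_v$, the menu of $v$ contains $q$ and avoids $H_v$. We must show that it contains $w$.

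Suppose that it does not. Then $(Q_v,V_{wq})$ also match $q$ with $v$. Thus, against $V_{wq}$, the menu of $q$ contains $v$ and avoids $H_q$, and $Q_{vp}$ yields $v$. By (T3), $Q_p$ does not yield $p$, so this menu does not contain $p$.

Now let $q$ report a list that begins with the agents of $H_q$, then $p$, then $v$. Against $V_{wq}$ it gets $v$, and against $V_q$ it gets $p$. So $v$ gets $q$ with $V_{wq}$ but not with $V_q$. This contradicts monotonicity for $v$. ∎

We next close the path into a cycle. Let $r,z$ lie in one half and $a,b$ in the other, where $z$ precedes $r$ and $a$ precedes $b$. Fix the lists of all other agents. For each of the four agents, also fix which agents it likes outside the four. We write $a[r]$ for the standard list of $a$ in which it likes $r$ but not $z$, and $a[zr]$ for the one in which it likes both. The other lists are denoted in the same way.

**Lemma 3.** *Suppose that in each of the following four profiles, $\varphi$ matches the indicated pair.*

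| Profile | Lists | Pair |
|---|---|---|
| (C1) | $r[a],\ a[r],\ b[r],\ z[ab]$ | $ra$ |
| (C2) | $r[b],\ a[r],\ b[r],\ z[ab]$ | $rb$ |
| (C3) | $r[a],\ a[z],\ b[r],\ z[ab]$ | $az$ |
| (C4) | $r[b],\ a[r],\ b[z],\ z[ab]$ | $bz$ |

*Then $\varphi$ matches $b$ with $z$ in at least one of the profiles*
$$\text{(E1)}\quad r[b],\ a[r],\ b[z],\ z[a]\qquad\qquad\text{(E2)}\quad r[ab],\ a[zr],\ b[z],\ z[a].$$

*Proof.* Suppose that $b$ and $z$ are matched in neither (E1) nor (E2). Put
$$H_a=\operatorname{up}(a[r],r),\qquad H_b=\operatorname{up}(b[r],r),\qquad H_r=\operatorname{up}(r[b],b).$$
None of these sets contains one of the four agents. Since $z$ precedes $r$, we have
$$\operatorname{up}(a[z],z)=\operatorname{up}(a[zr],z)\subseteq H_a,\qquad \operatorname{up}(a[zr],r)=H_a\cup\{z\},$$
and the same relations hold for $b$. Since $a$ precedes $b$, we have
$$\operatorname{up}(r[a],a)=\operatorname{up}(r[ab],a)\subseteq H_r,\qquad \operatorname{up}(r[ab],b)=H_r\cup\{a\},$$
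and $\operatorname{up}(z[a],a)=\operatorname{up}(z[ab],a)$. The last equality and Observation 1 give the following fact.

> $(*)$ Switching between $z[a]$ and $z[ab]$ never changes whether $z$ is matched with $a$.

We write $\langle H,x,y\rangle$ for a fixed block list that begins with the agents of $H$, then $x$, then $y$. The notation $\langle H,x\rangle$ is analogous. Let $r^*=\langle H_r,a\rangle$. We apply Lemma 2 to the same path in both directions, with the sets $H_a,H_r$ and the following lists.

| Path $p,q,v,w$ | $Q_p$ | $Q_v$ | $Q_{vp}$ | $V_q$ | $V_{wq}$ |
|---|---|---|---|---|---|
| forward: $z,a,r,b$ | $\langle H_a,z\rangle$ | $a[r]$ | $\langle H_a,r,z\rangle$ | $r^*$ | $\langle H_r,b,a\rangle$ |
| backward: $b,r,a,z$ | $r[b]$ | $r^*$ | $r[ab]$ | $a[r]$ | $a[zr]$ |

In both directions, $a$ is free if its menu contains $z,r$ and avoids $H_a$, and $r$ is free if its menu contains $a,b$ and avoids $H_r$. For lists $L_z$ of $z$ and $L_b$ of $b$, consider the statement

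> $\Pi(L_z,L_b)$: $r$ is free when $a$ reports $a[r]$, and $a$ is free when $r$ reports $r^*$.

In either direction, $\Pi$ says that the path is $Q_v$-open.

**Claim.** *For every $L_b$, the statements $\Pi(z[a],L_b)$ and $\Pi(z[ab],L_b)$ are equivalent.*

*Proof.* In the forward direction, $\operatorname{up}(Q_v,v)=\operatorname{up}(Q_{vp},v)$. By Lemma 2, $\Pi$ is therefore equivalent to the forward test. This test only asks whether $z$ is matched with $a$ in four profiles, so $(*)$ applies. ∎

We now change the lists of $z$ and $b$ in turn.

*Step 1: the lists $z[ab]$ and $b[r]$.* By (C1) and (C2), $r$ is free when $a$ reports $a[r]$. By (C1) and (C3), $a$ is free when $r$ reports $r[a]$. So the backward path is $r[a]$-open. The two parts of Lemma 2 give $\Pi(z[ab],b[r])$.

*Step 2: the lists $z[a]$ and $b[r]$.* The claim gives $\Pi(z[a],b[r])$, so $r$ is still free against $a[r]$. Agent $a$ is free exactly when it gets $z$ with $\langle H_a,z\rangle$ and does not get $z$ with $\langle H_a,r,z\rangle$. By $(*)$, agent $a$ is therefore still free against $r[a]$. Hence the backward path is still $r[a]$-open, and it passes the test.

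*Step 3: the lists $z[a]$ and $b[zr]$.* Fix any lists of $r$ and $a$. By Observation 1:

- if $b$ gets $r$ with $b[zr]$, then it gets $r$ with $b[r]$;
- if $b$ gets $r$ with $b[r]$, then it gets $r$ with $b[zr]$, unless it gets $z$ with $b[z]$.

The first implication preserves (T2) of the backward test. The second preserves (T1), because $b$ does not get $z$ in (E1).

For (T3), suppose that $b[zr]$ yields $r$ against $(r[b],a[zr])$. Then so does $b[r]$. By Step 2, $b[r]$ yields $r$ against $(r[ab],a[zr])$. Then so does $b[zr]$, because $b$ does not get $z$ in (E2).

The backward path thus passes the test, and Lemma 2 gives $\Pi(z[a],b[zr])$.

*Step 4: the lists $z[ab]$ and $b[zr]$.* The claim gives $\Pi(z[ab],b[zr])$. In particular, the profile $r[b],a[r],b[zr],z[ab]$ matches $r$ with $b$. But by (C4) and monotonicity, this profile matches $b$ with $z$, a contradiction. ∎

### 4.3 Random instances

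Fix $0<\theta\le\frac12$. A *configuration* assigns one of three states to each man–woman pair $\{x,y\}$ of the block, independently.

- With probability $\theta$ the pair is *mutual*: each likes the other.
- With probability $\frac{1-\theta}{2}$ we have the *arc* $x\to y$: agent $x$ likes $y$, but $y$ does not like $x$.
- With probability $\frac{1-\theta}{2}$ we have the arc $y\to x$.

All members report their standard lists. Reversing an arc does not change the probability of a configuration. Making an arc mutual multiplies it by
$$\lambda=\frac{2\theta}{1-\theta},\qquad\text{where } 2\theta\le\lambda\le4\theta.$$

Let $X$ be the number of mutual pairs that $\varphi$ matches. There are $\theta m^2$ mutual pairs in expectation. The next lemma shows that a sound mechanism matches a vanishing fraction of them, even when they are very rare.

**Lemma 4.** $\mathbb E X\le12\,\theta m^{7/4}$.

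*Proof.* Call an arc $x\to y$ of a configuration *live* if $\varphi$ matches $x$ with $y$ after this pair is made mutual. Reversing an arc does not change whether that arc is live. Let $d(y)$ be the number of live arcs entering $y$, and let $\bar d$ be the average of $\mathbb E\,d(y)$ over the $2m$ members.

The probability that a pair is mutual and matched is $\lambda$ times the probability that it is a live arc in a given direction. Summing over all pairs and both directions gives
$$\mathbb E X=\lambda m\bar d. \tag{1}$$

Let $r,z$ lie in the same half, with $z$ preceding $r$. There are $m(m-1)$ such choices. Call $a$ a *link* for $(r,z)$ if

- the configuration contains the arcs $z\to a$ and $a\to r$;
- the arc $a\to r$ is live;
- the arc $z\to a$ is live in the configuration obtained by reversing $a\to r$.

Let $\ell(r,z)$ be the number of links. Reversing $a\to r$ turns a link into a pair of live arcs entering $a$. This correspondence is bijective and preserves probabilities, so
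$$\sum_{(r,z)}\mathbb E\,\ell(r,z)=\sum_a\mathbb E\binom{d(a)}2\ge m\,\bar d(\bar d-1), \tag{2}$$
where the inequality follows from convexity.

**Claim.** *For every $(r,z)$ we have $\mathbb E\binom{\ell(r,z)}{2}\le\frac54m$.*

*Proof.* Let $a$ and $b$ be links, with $a$ preceding $b$. The definition of a link gives (C1) and (C3) for $a$, and (C2) and (C4) for $b$. By Lemma 3, agent $z$ is matched with $b$ in (E1) or in (E2).

Both of these profiles arise from configurations that differ from the present one only in pairs among the four agents. In (E1) these pairs form the cycle $z\to a\to r\to b\to z$, so its configuration has the same probability as the present one. In (E2) the pairs $za$ and $ar$ are mutual and $r\to b\to z$, so the probability is multiplied by $\lambda^2$. For fixed $r,z,a,b$, both modifications are injective. Therefore
$$\Pr[a,b\text{ are links}]\le\Pr[z\text{ gets }b]+\lambda^{-2}\Pr[za,\,ar\text{ are mutual and }z\text{ gets }b].$$

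Agent $z$ has at most one partner. For fixed $a$, the right-hand side thus sums over $b$ to at most $1+\theta^2/\lambda^2\le\frac54$. There are $m$ choices for $a$. ∎

For $x,y\ge0$, the inequality $x(x-1)\le y$ implies $x\le1+\sqrt y$. By the claim and convexity,
$$\mathbb E\,\ell(r,z)\le1+\sqrt{5m/2}\le3\sqrt m.$$
Now (2) gives $\bar d(\bar d-1)\le3m^{3/2}$, so $\bar d\le3m^{3/4}$. The lemma follows from (1) and $\lambda\le4\theta$. ∎

We now show that a matching with few mutual pairs is blocked almost everywhere. For an integer $\sigma\ge1$, call a configuration *$\sigma$-mixing* if any $\sigma$ men and any $\sigma$ women of the block span a mutual pair.

**Lemma 5.** *In a $\sigma$-mixing configuration, a matching $M$ that contains exactly $x$ mutual pairs has at least $m-x-5\sigma$ disjoint blocking pairs inside the block.*

*Proof.* Divide the members that are not in a mutual pair of $M$ into three groups.

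1. The pairs of $M$ inside the block in which only the man likes his partner.
2. The pairs of $M$ inside the block in which only the woman likes her partner.
3. The members that are not matched to the opposite half.

Each group has equally many men and women. Call these numbers $t_1,t_2,t_3$, so that $t_1+t_2+t_3=m-x$.

Every mutual pair inside the third group blocks $M$. A maximal matching of such pairs leaves fewer than $\sigma$ men of the group uncovered, so it has at least $t_3-\sigma$ pairs.

Write the pairs of the first group as $u_1w_1,\dots,u_tw_t$, where $t=t_1$ and $w_i$ precedes $w_j$ for $i<j$. Let $\Gamma$ be the graph of mutual pairs $u_jw_i$ with $i<j$. Every such pair blocks $M$. The man likes both $w_i$ and $w_j$, and $w_i$ comes first. The woman likes $u_j$ and does not like her partner.

Suppose that $\Gamma$ has no matching of size at least $t-2\sigma$. By König's theorem it has an independent set of more than $t+2\sigma$ vertices. Let $I$ and $I'$ be the index sets of the women and the men in this set. Then $|I|>2\sigma$. Let $i^*$ be the $\sigma$-th smallest element of $I$.

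We have $|I|\le\sigma+t-i^*$, and hence $|I'|>\sigma+i^*$. So at least $\sigma$ elements of $I'$ exceed $i^*$. By mixing, one of these men forms a mutual pair with one of the first $\sigma$ women of $I$. This is an edge of $\Gamma$ inside the independent set, a contradiction.

The first group thus contains at least $t_1-2\sigma$ disjoint blocking pairs. By symmetry, the second contains at least $t_2-2\sigma$. ∎

### 4.4 The lower bound

**Proposition 6.** *For every $m\ge2$ there is a distribution $\mathcal D_m$ on the block lists of a block of size $m$ with the following property. Fix any lists outside the block and any mechanism that is then sound on the block. Under $\mathcal D_m$, the expected maximum number of disjoint blocking pairs inside the block is at least $m-31\,g(m)$.*

*Proof.* Use the random configuration with
$$\theta=m^{-7/8}\sqrt{\ln m}\le\tfrac12,\qquad\sigma=\lceil3\ln m/\theta\rceil\le3g(m)+1.$$
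It fails to be $\sigma$-mixing with probability at most
$$\binom m\sigma^2(1-\theta)^{\sigma^2}\le\exp(2\sigma\ln m-\theta\sigma^2)\le\frac1m.$$
Lemma 4 gives $\mathbb EX\le12g(m)$. By Lemma 5, the expected maximum number of disjoint blocking pairs is at least
$$m-\mathbb EX-5\sigma-1\ge m-27g(m)-6\ge m-31g(m),$$
where the last step uses $g(m)\ge\frac32$. ∎

**Theorem 7.** *Let $n\ge4$ be even. For every deterministic strategyproof mechanism $\varphi$, there is a profile $P$ of complete lists with*
$$\operatorname{imp}(\varphi(P),P)\ge n-62\,g(n/2)=n-O\bigl(n^{7/8}\sqrt{\log n}\bigr).$$
*The improving agents can be chosen to form disjoint blocking pairs. For every lottery over such mechanisms, there is a profile at which the same bound holds in expectation. In particular, for fixed $c<1$ and large $n$, no deterministic strategyproof mechanism is $cn$-stable.*

*Proof.* Apply Proposition 6 with the whole market as the block. The distribution $\mathcal D_{n/2}$ does not depend on the mechanism, so we may also average over the lottery and then choose a profile. ∎

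The proof never uses who else could be a partner of a member of the block. Theorem 7 therefore holds in the roommates model with complete lists as well: split the agents into two halves, and let each agent rank its own half last.

A different choice of $\theta$ bounds the total number of blocking pairs.

**Corollary 8.** *With $m$ agents on each side and complete lists, every deterministic strategyproof mechanism has a profile with $\Omega(m^{5/4})$ blocking pairs.*

*Proof.* Let $\theta=m^{-3/4}/48$ and $h=\lfloor m/12\rfloor$. By Lemma 4 and Markov's inequality, $X\le m/2$ with probability at least $\frac12$. By the Chernoff bound, with probability at least $1-4^m e^{-\theta h^2/8}=1-o(1)$, any $h$ men and any $h$ women span at least $\theta h^2/2$ mutual pairs.

For large $m$, take a configuration with both properties. One of the three groups in the proof of Lemma 5 has at least $m/6$ men. It contains $h$ men and $h$ women between whom every mutual pair blocks. For the first group, take the last $h$ men and the first $h$ women. The second group is symmetric, and in the third any choice works. Hence there are at least $\theta h^2/2=\Omega(m^{5/4})$ blocking pairs. ∎

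## 5 Strategyproofness for some agents

### 5.1 A given set of agents

**Theorem 9.** *Let $S\subseteq N$ and $s=\min(|S\cap U|,|S\cap W|)$.*

1. *There is a polynomial-time mechanism, strategyproof for $S$, such that at every profile at most $n/2+s$ agents can improve simultaneously.*
2. *Every deterministic mechanism that is strategyproof for $S$ has a profile at which at least $n/2+s-62\,g(s)-2$ agents can improve simultaneously.*

*Proof.* For the first statement, assume by symmetry that $|S\cap W|=s$. Replace the reports of the women in $S$ by fixed lists, and run deferred acceptance with the men proposing. This mechanism is strategyproof for all men (Dubins and Freedman, 1981; Roth, 1982). It is strategyproof for the women in $S$ because it ignores their reports.

The outcome is stable for the modified profile, so every pair that blocks it in the true profile contains a woman of $S$. An alternative matching has at most $n/2$ pairs, and every improving agent belongs to one of them. At most $s$ of these pairs contain two improving agents. This gives the bound $n/2+s$.

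For the second statement we use a gadget on two men and two women. The first choices of $u_1,u_2,w_1,w_2$ are $w_1,w_2,u_2,u_1$, respectively. If one of the men has his first choice, then neither woman has hers. So in any matching, either both men or both women lack their first choices. These two agents can improve simultaneously within the gadget.

If $s\le1$, form $\lfloor n/4\rfloor$ disjoint gadgets. Then at least $n/2-1$ agents can improve, which suffices.

If $s\ge2$, form a block from $s$ men and $s$ women of $S$. Arrange the other agents in $\lfloor(n/2-s)/2\rfloor$ gadgets and complete their lists arbitrarily. The mechanism is sound on the block. By Proposition 6, some choice of block lists lets at least $2s-62g(s)$ members improve inside the block. At the same time, at least $n/2-s-1$ agents can improve inside the gadgets. ∎

For example, if a share $\alpha$ of each side is to be protected, then the optimal ratio $k/n$ tends to $(1+\alpha)/2$.

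### 5.2 Few manipulating agents

Theorem 9 protects the same agents at every profile. One might hope to do better by letting the few agents who can manipulate depend on the profile. This does not restore a supermajority guarantee.

**Theorem 10.** *For every $c<1$ there are $\varepsilon>0$ and $n_0$ such that the following holds for all even $n\ge n_0$. Every deterministic $cn$-stable mechanism has a profile of complete lists at which at least $\varepsilon n$ agents can manipulate.*

*Proof.* Choose $\delta\in(0,1)$ with $(1-\delta)^4\ge c$, and then $m\ge2$ with $31g(m)\le\delta m$. A block of size $m$ has $R=(m!)^{2m}$ possible assignments of block lists. Put
$$\varepsilon=\frac{\delta^2}{4mR},\qquad n_0=\lceil4m/\delta\rceil.$$
Suppose that $n\ge n_0$ and that fewer than $\varepsilon n$ agents can manipulate $\varphi$ at every profile. We show that $\varphi$ is not $cn$-stable.

Form $J=\lfloor n/(2m)\rfloor$ disjoint blocks of size $m$, and give fixed lists to the remaining agents. Then $2mJ\ge(1-\delta)n$ and $J\ge n/(4m)$. Draw the lists of the blocks independently. With probability $1-\delta$ a block uses $\mathcal D_m$, and with probability $\delta$ it uses the uniform distribution on all $R$ assignments.

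Whether $\varphi$ is sound on a block depends only on the lists outside that block. If it is not sound, then some assignment to the block lets a member manipulate. This assignment is drawn with probability at least $\delta/R$. The expected number of blocks on which $\varphi$ is not sound is therefore at most
$$\varepsilon nR/\delta=\delta n/(4m)\le\delta J.$$

Now condition on outside lists that make $\varphi$ sound on a given block. By Proposition 6, the expected maximum number of disjoint blocking pairs inside that block is at least $(1-\delta)^2m$. Summing over the blocks gives
$$\mathbb E\operatorname{imp}(\varphi(P),P)\ge2(1-\delta)^3mJ\ge(1-\delta)^4n\ge cn.$$
So the outcome at some profile is not $cn$-stable. ∎

## 6 Conclusion and open questions

For deterministic mechanisms in balanced marriage markets, the cost of incentives on the scale of $k$-stability is now determined up to a sublinear term. Protecting one whole side costs nothing, and each protected agent on the other side raises the threshold by about one. When everybody is protected, no constant supermajority guarantee remains.

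Our bound for randomized mechanisms covers lotteries over deterministic strategyproof mechanisms. It does not cover the larger class in which truthful reporting is only required to be optimal in the sense of stochastic dominance. Lemma 2 relies on each agent choosing a single best element from a menu, and we do not know whether Theorem 7 extends to that class.

We also do not know the right error term in Theorem 7. Serial dictatorship guarantees that one agent fails to improve, while no deterministic strategyproof mechanism guarantees this for more than $O(n^{7/8}\sqrt{\log n})$ agents. Finally, the constant $\varepsilon$ in Theorem 10 is very small, and its optimal dependence on $c$ remains open.
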